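\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Var}{\operatorname{Var}}

\title{Dense Hebbian neural networks:\\ the exact limit of attractor retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dense networks that learn archetypes from noisy examples, and we ask what can be retrieved from their synapses by any mechanism at all. We require only the defining property of an attractor: two independently corrupted cues of one pattern must give nearly the same output. At low load with noisy synapses, we find the optimal retrieval error exactly, for every centred additive learning rule and with no restriction on the decoder. It is given by the largest solution of a replica symmetric equation, so a spinodal line becomes an information-theoretic limit. At high load we find the exact capacity of supervised Hebbian learning over all bounded neurons and all temperatures, and we identify a graded neuron that attains it. Binary neurons lose a factor exponential in the interaction order $P$, and need a dataset growing almost linearly in $P$, whereas for the optimal neuron the dataset size does not depend on $P$. Replica symmetry is never assumed.
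\end{abstract}

\section{Introduction}

Statistical mechanics describes an associative memory through its phase diagram, and above all through the spinodal line where the retrieval states disappear \cite{AGS,Gardner}. Agliari et al.\ \cite{sup,unsup} drew this line, assuming replica symmetry (RS), for networks with $P$-body synapses that learn each archetype from $M$ examples of quality $r$. They propose such diagrams as a way to know in advance when learning is impossible. They conclude that a teacher lowers the necessary dataset size from $r^{-2P}$ to $r^{-2}$, so that $P$ can be raised at no cost in data.

A phase diagram, however, belongs to one kind of neuron and one energy function. It does not say whether another way of reading the same synapses would do better. The usual information-theoretic bounds do not say so either, because a memory receives a cue, and a good cue is already an accurate estimate of the pattern. What distinguishes an attractor is that it \emph{forgets} the cue. We take this as the definition and obtain three results.
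\begin{enumerate}
\item With noisy synapses and low load (the ``ultra-tolerance'' regime of \cite{sup}), we find the smallest error of any decoder that forgets its cue (Theorem~\ref{thm:main}). The lower bound covers every architecture, dynamics and running time.
\item At high load, we find the largest capacity of a supervised Hebbian network over all bounded neurons and all temperatures, and a network that attains it (Theorem~\ref{thm:high}).
\item We settle the claims on the dataset size. Independence of $P$ fails for the binary network of \cite{sup} and holds for the optimal one. At low load, no decoder removes the cost $r^{-2P}$ of the unsupervised rule (Theorem~\ref{thm:bin} and Corollaries~\ref{cor:size}--\ref{cor:teacher}).
\end{enumerate}

Rigorous work on Hebbian phase diagrams has dealt with a given network. Examples are the energy barriers of \cite{Newman}, the dense spin-glass transition of \cite{BN}, and the recent formula for the pairwise pressure \cite{Ali}, whose spinodal is computed numerically in \cite{AF}. For $p$-spin glasses with a ferromagnetic bias, the replica and cavity methods place the spinodal on the Nishimori line at the dynamical glass transition \cite{GNS,KZ}; see \cite{Pei} for rigorous results on the equilibrium boundary. The self-consistency equation we use is the Bayesian state evolution of tensor estimation. Its solution of highest pressure gives the optimal error without a cue \cite{Lesieur}, and in matrix models the iteration started from below limits first-order algorithms \cite{CMW}. It is well known that message passing started near the truth reaches the \emph{largest} solution. Our main contribution is the converse: nothing that forgets its cue does better.

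We use several known ideas. The agreement of two decoders is a form of common information \cite{GK,Wits}. The converse combines a cavity argument with a resampling chain in the spirit of \cite{FP} and a partition argument as in \cite{BCO}. The matching decoder is a self-avoiding cavity iteration as in \cite{CT}. Matching recall to the storage rule by Bayes' formula was proposed in \cite{Lengyel}, and we analyse the matched network by the methods of Guerra and Talagrand \cite{Guerra,Tal06} (see also \cite{EK}).

Sec.~\ref{sec:setting} introduces the setting, Sec.~\ref{sec:findings} states the results, and Sec.~\ref{sec:end} discusses their scope. The proofs are in the Appendices.

\section{Dense Hebbian networks as attractor memories}\label{sec:setting}

There are $K$ archetypes $\xi^\mu\in\{\pm1\}^N$ with independent uniform entries. Each has $M$ examples $\eta^{\mu,a}$, whose entries independently agree with those of $\xi^\mu$ with probability $(1+r)/2$, where $0<r<1$. As in \cite{sup}, put $\mathcal R=r^2+(1-r^2)/M$ and $\rho=(1-r^2)/(Mr^2)$. The \emph{label} of neuron $i$ in class $\mu$ is
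\[
\omega_i^\mu=(\xi_i^\mu,\eta_i^{\mu,1},\dots,\eta_i^{\mu,M})\in\Omega:=\{\pm1\}^{M+1}.
\]
The labels are i.i.d., with a law $\pi$ of full support. The parameters $P,M,r$ stay fixed as $N\to\infty$.

\begin{definition}
A \emph{learning rule} of order $P\ge2$ is a symmetric function $f:\Omega^P\to\R$ with zero mean in each argument and $\E f^2=1$. The synapses, indexed by the $P$-subsets $I$ of $\{1,\dots,N\}$, are
\begin{equation}\label{eq:J}
J_I=\lambda\sum_{\mu=1}^K f(\omega_I^\mu)+\sqrt\Delta\,Z_I,\qquad \lambda^2=\frac{(P-1)!}{N^{P-1}},
\end{equation}
where the $Z_I$ are independent standard Gaussians and $\Delta\ge0$ is the synaptic noise.
\end{definition}

A \emph{product rule} has $f(\omega_I)=\prod_{i\in I}x(\omega_i)$, with $\E x=0$ and $\E x^2=1$. The supervised Hebb rule is the product rule built on the class mean $x=(M\sqrt{\mathcal R})^{-1}\sum_a\eta^a$. The unsupervised Hebb rule is $f\propto\sum_a\prod_{i\in I}\eta_i^a$. We retrieve the first class and write $\omega=\omega^1$, $x_i=x(\omega_i)$.

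\begin{definition}
Fix $\varepsilon\in(0,1)$ and a target $u:\Omega\to\R$, for instance the archetype bit $\xi$. A \emph{cue} $W$ is obtained from $\omega$ by erasing each label independently with probability $\varepsilon$. A \emph{decoder} is any square-integrable map $A(J,W)\in\R^N$. Its error and its disagreement are
\[
\Err_N=\frac1N\sum_i\E\big(A_i(J,W)-u(\omega_i)\big)^2,\qquad
\Dis_N=\frac1N\,\E\,|A(J,W)-A(J,W')|^2,
\]
where $W'$ is a second cue with independent erasures. An \emph{attractor memory} is a sequence of decoders with $\Dis_N\to0$.
\end{definition}

\begin{remark}
The output may be the final state of a dynamics, or its time-averaged activity. Averaging over independent extra randomness lowers both $\Err_N$ and $\Dis_N$, by Jensen's inequality. Lower bounds therefore extend to randomized decoders and to any cue that can be generated from $W$. A fresh example of quality $1-\varepsilon$ is such a cue.
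\end{remark}

We now define the self-consistency equation. Matrices are indexed by $\Omega$, $\preceq$ is the positive semidefinite order, and $e_a$ is the basis vector of $a\in\Omega$.

\begin{definition}
For $S\succeq0$, the \emph{channel with kernel $S$} maps a label $\omega\sim\pi$ to $y=S(\cdot,\omega)+S^{1/2}z$, with $z$ standard Gaussian. Its posterior is $p(a)\propto\pi(a)e^{y(a)-S(a,a)/2}$. For $\Delta>0$ set
\[
\cG(S)=\E\,pp^\top,\qquad
\cS(Q)(a,a')=\frac1\Delta\sum_{b,b'\in\Omega^{P-1}}f(a,b)f(a',b')\prod_{j=1}^{P-1}Q(b_j,b_j'),
\]
\begin{equation}\label{eq:SE}
Q_0=\operatorname{diag}\pi,\qquad Q_{k+1}=\cG(\cS(Q_k)),\qquad Q_*=\lim_kQ_k,\qquad \mathcal E_*=\E u^2-u^\top Q_*u .
\end{equation}
\end{definition}

Note that $u^\top\cG(S)u=\E[\E[u|y]^2]$. If $S$ is the Gram matrix of vectors $\Phi(a)$, the channel is equivalent to observing $\Phi(\omega)$ in standard Gaussian noise. Kernels add when independent channels are combined, so $\cG$ is nondecreasing. So is $\cS$, because tensor powers preserve the order on positive semidefinite matrices. Both maps are continuous. Finally $Q_0-\cG(S)=\E\operatorname{Cov}(e_\omega|y)\succeq0$. Hence $Q_k$ decreases, and $Q_*$ is the largest fixed point.

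\begin{remark}\label{rem:scalar}
For a product rule, $\cS(Q)=(x^\top Qx)^{P-1}xx^\top/\Delta$. Let $\hat x_s(y)$ be the posterior mean of $x$ given $y=sx+\sqrt s\,z$, and let $g(s)=\E\,\hat x_s(y)^2$. Then $q_*=x^\top Q_*x$ is the largest solution of $q=g(q^{P-1}/\Delta)$. For $P\ge3$ it is positive exactly when $\Delta\le v_*$, where
\begin{equation}\label{eq:vstar}
v_*=\max_{s>0}\frac{g(s)^{P-1}}{s}.
\end{equation}
For $\Delta>v_*$ we have $Q_*=\pi\pi^\top$ and $\mathcal E_*=\Var u$, the error of a constant guess.
\end{remark}

\section{Analytical findings}\label{sec:findings}

\subsection{Low-load regime: all decoders}

\begin{theorem}\label{thm:main}
Fix a learning rule, a target and $\Delta>0$.
\begin{enumerate}
\item[(i)] For every $K=K(N)$ and every $\varepsilon\in(0,1)$, every attractor memory has $\liminf_N\Err_N\ge\mathcal E_*$.
\item[(ii)] Let $K\le N^b$ with $b<P-1$, and let $\varepsilon$ be small enough. For every $\delta>0$ there is a polynomial-time decoder with $\limsup_N\Dis_N\le\delta$ and $\limsup_N\Err_N\le\mathcal E_*$. Consequently there is an attractor memory with $\Err_N\to\mathcal E_*$.
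\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:conv} and~\ref{app:ach}. For the supervised rule with $P\ge3$, attractor retrieval is thus possible exactly when $\Delta\le v_*$. Beyond this point a decoder may see $99.9\%$ of the archetype and have unlimited computing power. If its output is insensitive to which entries were erased, the output is still asymptotically uncorrelated with the archetype.

\subsection{High-load regime: all neurons}

In this subsection and the next, $P\ge4$ is even and $f$ is a product rule. We let $K/N^{P-1}\to\alpha\in[0,\infty)$ and assume that the total noise
\[
v=\Delta+(P-1)!\,\alpha
\]
is positive. The high-load model of \cite{sup} has $\Delta=0$ and $v=2\gamma/P$, where $\gamma$ is the load parameter used there.

A \emph{network} consists of an inverse temperature $\beta>0$ and deterministic probability measures $\nu_N$ on $[-L,L]^N$, for some fixed $L$. The measures encode the response of the neurons and any fixed interaction among them, such as global inhibition. We write
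\[
\cZ(B)=\int_B\exp\Big(\beta\lambda\sum_IJ_I\prod_{i\in I}\sigma_i\Big)\,\nu_N(d\sigma),\qquad
n_\mu=\frac1N\sum_ix(\omega_i^\mu)\sigma_i,\qquad m_1=\frac1N\sum_i\xi_i^1\sigma_i .
\]
The set $C_\chi=\{|n_\mu|\le\chi\text{ for all }\mu\ge2\}$ contains the configurations that retrieve no other class.

\begin{definition}\label{def:ret}
The network has a \emph{retrieval state} if there are $a,\delta,c>0$ such that, for every small enough $\chi>0$, with probability tending to one,
\begin{equation}\label{eq:barrier}
\cZ(C_\chi\cap\{n_1\ge a+\delta\})>e^{cN}\,\cZ(C_\chi\cap\{|n_1-a|<\delta\}).
\end{equation}
The state is the Gibbs measure restricted to $C_\chi\cap\{n_1\ge a\}$.
\end{definition}

This is a free-energy barrier in the retrieval overlap. By Lemma~\ref{lem:univ} below, the region $C_\chi\setminus C_{\chi/2}$ also has exponentially small weight. A reversible single-neuron dynamics started from the state therefore stays in it for an exponentially long time.

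\begin{theorem}\label{thm:high}
\begin{enumerate}
\item[(i)] If $v>v_*$, no network has a retrieval state.
\item[(ii)] If $v<v_*$, the \emph{matched network}
\[
\beta=\frac1v,\qquad \nu_N(d\sigma)\propto\exp\Big[-\frac N{2Pv}\Big(\frac{|\sigma|^2}N\Big)^{P}\Big]\prod_i\pi_x(d\sigma_i)
\]
has one, where $\pi_x$ is the law of $x$. In this state $n_1\to q$ and $m_1\to\E[\xi\,\hat x_s(sx+\sqrt s z)]$ in probability, where $q=\sup\{b>0:g(b^{P-1}/v)>b\}$ and $s=q^{P-1}/v$.
\end{enumerate}
In particular, for $\Delta=0$ the optimal critical load is $\alpha_*=v_*/(P-1)!$.
\end{theorem}

The proofs are in Appendices~\ref{app:univ} and~\ref{app:matched}. Part (i) holds however replica symmetry is broken. For the supervised rule, the matched neuron has $M+1$ activity levels, weighted like the values of the class mean.

\subsection{Critical load and bounds for the dataset size}

The \emph{binary network} has $\nu_N$ uniform on $\{\pm1\}^N$. For the supervised rule put $\kappa=\E|x|$, so that $\kappa<1$ whenever $M\ge2$.

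\begin{theorem}\label{thm:bin}
For the supervised rule, $v_*>1/(eP)$ for all $M$ and $r$. On the other hand, if $v\ge400\,P\kappa^{2P-4}$, the binary network has no retrieval state at any $\beta$.
\end{theorem}

\begin{corollary}\label{cor:size}
Consider the supervised rule with $\Delta=0$ and $\alpha=2\gamma/P!$, where $\gamma>0$.
\begin{enumerate}
\item[(i)] If $\gamma\le1/(2e)$, then for all $M$, $r$ and even $P\ge4$ the matched network has a retrieval state, with $\lim m_1\ge(1+\rho)^{-1/2}-(P-1)^{-1/2}$.
\item[(ii)] If $M\ge2$ and the binary network has a retrieval state, then $M\ge cP/\log P$, where $c>0$ depends only on $r$ and $\gamma$.
\end{enumerate}
\end{corollary}

Here $(1+\rho)^{-1/2}$ is the overlap of the class mean itself with the archetype. The RS equations of \cite{sup} already contain a factor $(1+\rho)^P$ in the noise, although their final estimate of $M$ does not grow with $P$. Theorem~\ref{thm:bin} shows that the exponential loss is real, and Theorem~\ref{thm:high} shows that it comes from the mismatch between the neurons and the rule.

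\subsection{Comparison between unsupervised and supervised regimes}

\begin{corollary}\label{cor:teacher}
In Theorem~\ref{thm:main} take $u=\xi$, $P\ge3$ and $\Delta\le1/(eP)$. Then
\[
1-\mathcal E_*^{\rm sup}\ge\frac{P-2}{(P-1)(1+\rho)},\qquad
1-\mathcal E_*^{\rm unsup}\le\frac{1+Mr^2}{\Delta}\Big(r^2+\frac1{\Delta M}\Big)^{P-1},
\]
and $1-\mathcal E_*\le2Mr^2$ for every rule. Let $r\to0$ at fixed $P$ and $\Delta$, and require $1-\mathcal E_*$ to stay bounded away from zero. Then $M$ of order $r^{-2}$ is necessary and sufficient for the supervised rule, while the unsupervised rule needs $M$ at least of order $r^{-2P}$.
\end{corollary}

Theorem~\ref{thm:bin} and both corollaries are proved in Appendix~\ref{app:size}.

\section{Conclusion and outlooks}\label{sec:end}

The largest solution of the Bayesian RS equation, which may describe only a metastable state, is the best accuracy that two independent cues can agree on. Its spinodal is therefore a property of the synapses themselves. For product rules, an ordinary Hebbian network with suitable neurons reaches it.

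Two restrictions remain. First, the bound over \emph{all} decoders is proved sharp only at low load. At high load Theorem~\ref{thm:main}(i) still holds with the noise $\Delta$, but the sharp threshold in $v$ is proved only for networks in the sense of Definition~\ref{def:ret}, since an unrestricted decoder might decode and subtract the other classes. Second, the positive results concern accurate cues and free-energy barriers. We determine neither the largest basin of attraction nor the relaxation time of the matched network.

\appendix
\section*{Appendices}

Constants $c,C>0$ do not depend on $N$ and may change from line to line.

\section{Proof of Theorem \ref{thm:main}(i)}\label{app:conv}

Reveal the classes $\mu\ge2$ to the decoder and subtract them from $J$. They become an independent random seed, on which we condition throughout. We may thus take $K=1$. In this appendix we allow any coupling in \eqref{eq:J} that is asymptotically equivalent to $\lambda$. This class of models is stable under the removal of finitely many neurons.

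On $L^2(J,\omega)$, with inner product $(\cdot,\cdot)$, define
\[
TF=\E\big[\E[F|J,W]\,\big|\,J,\omega\big],\qquad \mathcal D(F)=(F,(1-T)F)=\E\Var(F|J,W).
\]
The operator $T$ is self-adjoint and $0\le T\le1$. It is the transition operator of the Markov chain that erases labels at random and redraws them from the posterior. For $u\in\R^\Omega$ and $G=u(\omega_1)\cdots u(\omega_m)$, put
\[
\Lambda_m(u)=\lim_{k\to\infty}\limsup_{N\to\infty}\,(G,T^kG).
\]
Call $Q\succeq0$ \emph{dominating} if $\Lambda_m(u)\le(u^\top Qu)^m$ for all $u$, all $m$ and all allowed couplings. Since $T\le1$, the matrix $Q_0$ is dominating. Using all $m$ at once will spare us any proof that overlaps concentrate.

\begin{proposition}\label{prop:step}
If $Q$ is dominating, so is $\cG(\cS(Q))$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By induction, $\Lambda_1(u)\le u^\top Q_*u$. Let $V_i=\E[A_i|J,\omega]$. Since $A_i$ is a function of $(J,W)$,
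\[
\frac1N\sum_i\mathcal D(V_i)\le\frac1N\sum_i\E(V_i-A_i)^2=\frac{\Dis_N}2 .
\]
Consider the seminorm $\|F\|_k^2=N^{-1}\sum_i(F_i,(1-T^k)F_i)$. Jensen's inequality gives $\Err_N\ge\|V-u(\omega)\|_k^2$, and $1-T^k\le k(1-T)$ gives $\|V\|_k^2\le k\Dis_N/2$. By the triangle inequality and exchangeability,
\[
\sqrt{\Err_N}\ \ge\ \sqrt{\E u^2-(u(\omega_1),T^ku(\omega_1))}-\sqrt{k\Dis_N/2}.
\]
Let $N\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Fix $m$ and $u$, and let $F=T^kG$. Then $|F|\le\|G\|_\infty$, and the spectral theorem gives
\begin{equation}\label{eq:slow}
\mathcal D(F)\le C/k,\qquad (G,T^kG)\le\E[2FG-F^2].
\end{equation}

\emph{Step 1: removing $m$ neurons.} Write $a\in\Omega^m$ for the first $m$ labels and, from now on, $\omega$ for the remaining \emph{bulk} labels. Let $J^\circ$ and $W^\circ$ be the synapses and the cue within the bulk. The other synapses, divided by $\sqrt\Delta$, form a vector $Y=\Phi(a,\omega)+Z$. Let $R(\omega,\omega')=(N-m)^{-1}\sum_{i>m}e_{\omega_i}e_{\omega'_i}^\top$. Synapses containing two or more removed neurons contribute $O(1/N)$ to scalar products, so, uniformly,
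\begin{equation}\label{eq:gram}
\Phi(a,\omega)\cdot\Phi(a',\omega')=\sum_{l=1}^m\cS(R(\omega,\omega'))(a_l,a'_l)+o(1).
\end{equation}
In particular $|\Phi|\le C$. Let $\E_0$ refer to the law in which $Y$ is instead standard Gaussian and independent of everything else. The true law has density $\mathcal L=e^{\Phi\cdot Y-|\Phi|^2/2}$ with respect to it.

Let $\nu$ be the product of $\pi^{\otimes m}$ and the bulk posterior given $(J^\circ,W^\circ)$. With probability $\varepsilon^m$ the first $m$ labels are all erased. In that case the full posterior is $\mathcal L\,\nu/\nu(\mathcal L)$, and the observations have density $\nu(\mathcal L)$. Using primes for a second independent sample of $\nu$, we get
\[
2\mathcal D(F)\ge\varepsilon^m\,\E_0\big[(F-F')^2\mathcal L\mathcal L'/\nu(\mathcal L)\big].
\]
Integrating over $Y$ shows that $\E_0[\nu(\mathcal L)/(\mathcal L\mathcal L')]\le C$ and $\E_0\mathcal L^2\le C$. The Cauchy--Schwarz inequality now gives
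\begin{equation}\label{eq:cavslow}
\E_0|F-F'|\le Ck^{-1/2},
\end{equation}
with $C$ independent of $k$.

\emph{Step 2: hiding the bulk in a trajectory.} Under $\E_0$, run the stationary resampling chain of the bulk system, $\omega^{(0)},\dots,\omega^{(n)}$. It uses $J^\circ$ but not $Y$. Let $a^{(0)},\dots,a^{(n)}$ be independent samples of $\pi^{\otimes m}$. Write $F_t,G_t,\mathcal L_t$ for the values at $(a^{(t)},\omega^{(t)})$. By \eqref{eq:cavslow}, $\E_0|F_t-F_0|\le Cnk^{-1/2}$. Hence, for $1\le t\le n$,
\[
\E[2FG-F^2]=\E_0[\mathcal L_t(2F_tG_t-F_t^2)]\le\E_0[\mathcal L_t(2F_0G_t-F_0^2)]+Cn^{1/2}k^{-1/4}.
\]
Average over $t$. The main term becomes $\E[2F_0G(a)-F_0^2]$ in the following experiment. Given $\cT=(J^\circ,a^{(0)},\omega^{(0)},\dots,\omega^{(n)})$, draw independently $a\sim\pi^{\otimes m}$ and $\tau$ uniform in $\{1,\dots,n\}$, and observe
\[
Y=\Phi(a,\omega^{(\tau)})+Z .
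\]
Here $F_0$ is a function of $(\cT,Y)$ only. Use \eqref{eq:slow}, and let $N\to\infty$ and then $k\to\infty$. For every $n$ we obtain
\begin{equation}\label{eq:genie}
\Lambda_m(u)\le\limsup_N\E\big[\E[G(a)|\cT,Y]^2\big].
\end{equation}

\emph{Step 3: splitting the trajectory into cells.} Given $\cT$, consider the unit vector $X=(e_{\omega_i^{(\tau)}})_{i>m}/\sqrt{N-m}$. Start from the trivial partition of $\{1,\dots,n\}$ and refine it repeatedly as follows. In each cell, let $\varsigma$ be the largest eigenvalue of the conditional covariance of $X$, and let $D$ be the centred coordinate of $X$ along a corresponding unit eigenvector. Split the cell according to whether $D>0$.

Since $|D|\le2$, this raises the average squared norm of the conditional mean, within that cell, by at least $(\E|D|)^2\ge\varsigma^2/4$. The squared norm never exceeds one. Thus one of the first $j$ partitions has at most $2^j$ cells and satisfies $\E[\varsigma^2|\cT]\le4/j$. Fix such a partition.

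Let $\mathsf c$ be the cell of $\tau$, and let $\tau'$ be a second, independent, uniform point of $\mathsf c$. Put $R=R(\omega^{(\tau)},\omega^{(\tau')})$ and $Q_{\mathsf c}=\E[R|\cT,\mathsf c]\succeq0$. Each entry of $R$ is a bilinear form of norm at most one in the conditionally independent vectors $X,X'$. Therefore
\begin{equation}\label{eq:cell}
\E\|R-Q_{\mathsf c}\|^2\le C\,\E\varsigma\le Cj^{-1/2}.
\end{equation}
From now on, limits are taken in the order $N\to\infty$, $n\to\infty$, $j\to\infty$.

We claim that the positive part of the largest eigenvalue of $Q_{\mathsf c}-Q$ tends to zero in probability. Fix $w\in\R^\Omega$, and let $\tau''$ be uniform in $\{1,\dots,n\}$ and independent of $\tau$. By exchangeability, the $\ell$-th moment of $w^\top R(\omega^{(\tau)},\omega^{(\tau'')})w$ equals, up to $O(1/N)$, the average of $(G_w,T^{|\tau-\tau''|}G_w)$ in the bulk system. Here $G_w$ is the product of $w$ over $\ell$ distinct labels. Since $Q$ is dominating, the upper limit of this moment is at most $(w^\top Qw)^\ell$.

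This holds for all even $\ell$. So for each $\delta>0$, the probability that the overlap exceeds $w^\top Qw+\delta$ vanishes as $N\to\infty$ and then $n\to\infty$. The law of $(\tau,\tau')$ has a density with respect to that of $(\tau,\tau'')$, with second moment at most $2^j$. By Cauchy--Schwarz the same conclusion holds for $w^\top Rw$. Now \eqref{eq:cell} and a finite net of vectors $w$ prove the claim.

\emph{Step 4: the channel within a cell.} Revealing $\mathsf c$ can only increase \eqref{eq:genie}. Let $\bar\Phi(a)$ be the mean of $\Phi(a,\omega^{(\tau)})$ over the cell. Let $\psi,\psi'$ be the deviations from this mean at $\tau,\tau'$. By \eqref{eq:gram} and \eqref{eq:cell}, in $L^2$,
\[
\psi\cdot\psi'\to0,\qquad \bar\Phi(a)\cdot\bar\Phi(a')-\sum_l\cS(Q_{\mathsf c})(a_l,a_l')\to0 .
\]
Given $(\cT,\mathsf c,a)$, the $\chi^2$-divergence of the law of $Y$ from that of $\bar\Phi(a)+Z$ is $\E[e^{\psi\cdot\psi'}|\cT,\mathsf c,a]-1$. Its mean tends to zero. The quantity in \eqref{eq:genie} is the supremum of $\E[2\hat GG-\hat G^2]$ over estimators with $|\hat G|\le\|G\|_\infty$, so it is continuous in total variation. We may therefore replace $Y$ by $\bar\Phi(a)+Z$.

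For this observation the quantity is a continuous function of the Gram matrix of $\bar\Phi$. The Gram matrix $\sum_l\cS(Q_{\mathsf c})(a_l,a'_l)$ describes $m$ independent channels, and gives the value $(u^\top\cG(\cS(Q_{\mathsf c}))u)^m$. By Step 3, monotonicity and continuity, the expectation of this value has upper limit at most $(u^\top\cG(\cS(Q))u)^m$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(ii)}\label{app:ach}

Let $\tilde Q_0=(1-\varepsilon)Q_0+\varepsilon\pi\pi^\top$ and $\tilde Q_{k+1}=\cG(\cS(\tilde Q_k))$. Posteriors have full support, so the kernel of $Q_0-Q_*$ consists of the constant vectors. The same holds for $Q_0-\pi\pi^\top$. Thus $\tilde Q_0\succeq Q_*$ for small $\varepsilon$, and then
\begin{equation}\label{eq:sandwich}
Q_*\preceq\tilde Q_k\preceq Q_k\qquad\text{for all }k .
\end{equation}

For a set $B$ of removed neurons and $i\notin B$, we define probability vectors $\tilde p_i^{k,B}$ on $\Omega$. Let $\tilde p_i^{0,B}$ be $\pi$ if $i$ is erased and $e_{\omega_i}$ otherwise. For $(P-1)$-sets $I$ disjoint from $B\cup\{i\}$, put
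\[
w_I(a)=\lambda\sum_{b\in\Omega^I}f(a,b)\prod_{j\in I}\tilde p_j^{k,B\cup\{i\}}(b_j),\qquad
\tilde y(a)=\frac1\Delta\sum_IJ_{I\cup\{i\}}w_I(a),
\]
and let $\tilde p_i^{k+1,B}(a)\propto\pi(a)\exp[\tilde y(a)-\cS(\tilde Q_k)(a,a)/2]$. The decoder is $A_i=u\cdot\tilde p_i^{k,\emptyset}$. It takes polynomial time for fixed $k$.

Let $\mathcal F_i$ be generated by all labels, erasures and noise variables that do not involve neuron $i$. The vector $w(a)$ is $\mathcal F_i$-measurable and has bounded norm. Changing its inputs by amounts $d_j$ changes it by a vector of squared norm at most $CN^{-1}\sum_j|d_j|^2$. Also, $\tilde p$ is a Lipschitz function of $\tilde y$.

\emph{One class.} Suppose $K=1$. The facts just listed give, by induction on $k$,
\begin{equation}\label{eq:stab}
\E\,|\tilde p_j^{k,B}-\tilde p_j^{k,B\cup\{i\}}|^2\le C_k/N .
\end{equation}
Define $p$ and $y$ in the same way, with no erasures and with $Q_k$ in place of $\tilde Q_k$. They also satisfy \eqref{eq:stab}.

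We claim that, for fixed $k$ and $B$, the triples (label, $p$, $\tilde p$) at two distinct neurons converge in law to independent copies of a triple satisfying
\[
\E[e_\omega|p,\tilde p]=p,\qquad \E[e_\omega|\tilde p]=\tilde p,\qquad \E pp^\top=Q_k,\qquad \E\tilde p\tilde p^\top=\tilde Q_k .
\]
This is clear for $k=0$. Assume it for $k$. By exchangeability, the empirical overlaps of labels and messages in the system without $B\cup\{i\}$ converge in probability.

Put $S=\cS(Q_k)$ and $\tilde S=\cS(\tilde Q_k)$. Given $\mathcal F_i$ and $\omega_i$, the pair $(y,\tilde y)$ is Gaussian. Its means converge to $S(\cdot,\omega_i)$ and $\tilde S(\cdot,\omega_i)$, its covariances to $S$ and $\tilde S$, and its cross-covariance to $\tilde S$. In the limit, $\tilde y$ and $y-\tilde y$ are thus independent channels with kernels $\tilde S$ and $S-\tilde S$. This gives the four identities at depth $k+1$. The conditional law given $\mathcal F_i$ has a deterministic limit, while by \eqref{eq:stab} the triple at another neuron is close to an $\mathcal F_i$-measurable one. This gives independence and proves the claim.

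By the claim and \eqref{eq:sandwich}, $\Err_N\to\E u^2-u^\top\tilde Q_ku\le\mathcal E_*$. Since $p$ does not depend on the cue, $\limsup_N\Dis_N\le4u^\top(Q_k-\tilde Q_k)u$. This tends to zero as $k\to\infty$.

\emph{Many classes.} Let $w^\circ$ denote $w$ computed with the classes $\mu\ge2$ deleted from $J$. Let $d_k$ be the largest mean squared difference between the depth-$k$ messages of the two computations. The other classes add to $\tilde y(a)$ a term whose second moment given $\mathcal F_i$ is $\Delta^{-2}w^\top\Sigma w$. Because $f$ is centred in each argument, $\Sigma$ is a sum of $K-1$ independent positive semidefinite matrices of bounded norm, with $\E\Sigma=(K-1)\lambda^2\,\mathrm{Id}$.

The matrix Chernoff inequality \cite{Tropp} states that such a sum, in dimension $d$ and with summands of norm at most $C$, has $\mathbb P(\|\Sigma\|\ge t)\le d\,2^{-t/C}$ for $t\ge2e\|\E\Sigma\|$. Thus $\|\Sigma\|\le C\log N$ outside an event of probability $N^{-2P}$, and always $\|\Sigma\|\le CK$. Write $w=w^\circ+(w-w^\circ)$ and note that $w^\circ$ is independent of $\Sigma$. We get
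\[
d_{k+1}\le C(\log N)\,d_k+CN^{b-P+1}+C/N,\qquad d_0=0 .
\]
So $d_k\to0$ for every $k$, and the limits found above are unchanged. Letting $k$ grow slowly with $N$ yields an attractor memory, whose error tends to $\mathcal E_*$ by part (i). \qed

\section{Proof of Theorem \ref{thm:high}(i)}\label{app:univ}

The \emph{Gaussian model} is the same network with $K=1$ and synaptic noise $v$. Denote its partition function by $\cZ_G$. The replacement of the other classes by Gaussian noise, used in \cite{sup}, is valid on $C_\chi$. We prove this by Lindeberg's method, as in \cite{CH}, replacing one class at a time.

\begin{lemma}\label{lem:univ}
Let $\chi>0$ be small enough. Condition on the first class and let $B$ be any set with $\nu_N(B)>0$. Then, uniformly in the first class and in $B$,
\[
N^{-1}\big[\log\cZ(C_\chi\cap B)-\log\cZ_G(B)\big]\to0\quad\text{in probability}.
\]
Moreover $\cZ(B\cap C_\chi\setminus C_{\chi/2})\le e^{-cN}\cZ(B\cap C_\chi)$ with probability tending to one.
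\end{lemma}

\begin{proof}
Absorb $B$ and the first class into the reference measure. For $\mu\ge2$ let
\[
U_\mu(\sigma)=\mathbf 1\{|n_\mu|\le\chi\}\ \beta\lambda^2\sum_I\prod_{i\in I}x(\omega_i^\mu)\sigma_i .
\]
Let $\hat\cZ$ be the partition function in which these truncated terms replace the true ones. For fixed $\sigma$, the variable $h=\sqrt N n_\mu$ is sub-Gaussian, uniformly in $\sigma$. Newton's identities bound the sum over $I$ by $CN^{P/2}(1+|h|^P)$. Hence $|U_\mu|\le CN^{1-P/2}(1+|h|^P)$, and also $|U_\mu|\le C+C\chi^{P-2}h^2$. For small $\chi$ it follows that
\begin{equation}\label{eq:mom}
\E\,|U_\mu|^ke^{2|U_\mu|}\le CN^{k(1-P/2)},\qquad 0\le k\le6 .
\end{equation}
The Gaussian process $\beta\lambda^2\sum_IZ_I^\mu\prod_{i\in I}\sigma_i$, with fresh standard Gaussians $Z_I^\mu$, also satisfies \eqref{eq:mom}. It has the same mean and covariance as $U_\mu$ up to $O(e^{-cN})$.

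Let $U$ be either process, and let $\langle\cdot\rangle$ be an average over $\sigma$ that is independent of it. Taylor's formula for $t\mapsto\log\langle e^{tU}\rangle$ gives
\[
\Big|\log\langle e^U\rangle-\langle U\rangle-\tfrac12\big(\langle U^2\rangle-\langle U\rangle^2\big)\Big|\le C\langle|U|^3e^{|U|}\rangle\langle e^{|U|}\rangle .
\]
Replacing the classes one by one therefore changes $\E\log\hat\cZ$ by $O(KN^{3-3P/2})=o(N)$. The resulting Gaussian noise has variance $\Delta+(K-1)\lambda^2\to v$, and changing this to $v$ costs $o(N)$.

Next, $|\log\langle e^U\rangle|\le\langle|U|e^{|U|}\rangle$. The Efron--Stein and Gaussian Poincar\'e inequalities then give $\Var\log\hat\cZ\le CKN^{2-P}+CN\le CN$. Likewise $\Var\log\cZ_G\le CN$.

Finally, let $\langle\cdot\rangle$ be the truncated Gibbs average without class $\mu$. The truncated Gibbs probability of $\{|n_\mu|>\chi/2\}$ is at most $\langle\mathbf 1\{|n_\mu|>\chi/2\}e^{U_\mu}\rangle\langle e^{-U_\mu}\rangle$. For small $\chi$ we have $\E e^{4|U_\mu|}\le C$, so by H\"older's inequality its mean is at most $Ce^{-cN}$. Summing over $\mu$, the truncated measure lies in $C_{\chi/2}$ up to exponentially small mass. On $C_\chi$ the truncation has no effect, and both assertions follow.
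\end{proof}

Thus a network has a retrieval state if and only if \eqref{eq:barrier} holds, for some $c>0$, in the Gaussian model with $C_\chi$ omitted. Suppose that it does. We build an attractor memory for the Gaussian model.

Let $\tilde x_i=x_i$ at the visible neurons and $\tilde x_i=0$ at the erased ones. If $\varepsilon$ is small, then with probability tending to one, $|\sigma\cdot\tilde x/N-n_1|<\delta$ for all $\sigma\in[-L,L]^N$. Let $\bar\sigma$ be the mean of the Gibbs measure restricted to $\{\sigma\cdot\tilde x\ge aN\}$, or $0$ if this set is null. The set lies between $\{n_1\ge a+\delta\}$ and $\{n_1>a-\delta\}$. By \eqref{eq:barrier}, $\bar\sigma$ is exponentially close to the Gibbs mean on $\{n_1\ge a+\delta\}$, which does not depend on the cue.

So $A=(a/L^2)\bar\sigma$ is an attractor memory, and for the target $x$ it has $\limsup\Err_N\le1-a^2/L^2$. Theorem~\ref{thm:main}(i), with noise $v$, gives $q_*\ge a^2/L^2>0$. By Remark~\ref{rem:scalar}, $v\le v_*$. \qed

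\section{Proof of Theorem \ref{thm:high}(ii)}\label{app:matched}

By Lemma~\ref{lem:univ} we may work in the Gaussian model. Put $\varphi(b)=b^P/(Pv)$ and $\theta(b)=b\varphi'(b)-\varphi(b)$. Since $P$ is even,
\begin{equation}\label{eq:convex}
0\le\varphi(R)-\varphi'(b)R+\theta(b)\le C(R-b)^2
\end{equation}
for bounded $R$ and $b$. Up to normalization, the Gibbs weight with respect to $\pi_x^{\otimes N}$ is
\[
\exp\big[H(\sigma)-\tfrac12\Var H(\sigma)+N\varphi(n_1)+O(1)\big],
\]
where $H$ is a centred Gaussian process with covariance $N\varphi(\sigma\cdot\sigma'/N)+O(1)$. We drop both $O(1)$ terms, which changes expected logarithms by $O(1)$. By Gaussian concentration and bounded differences, the pressures with linear fields considered below concentrate exponentially in $N$.

For $h:\Omega\to\R$ define
\[
\mathcal A_N(h)=\frac1N\E\log\int e^{H-\frac12\Var H+\sum_ih(\omega_i)\sigma_i}d\pi_x^{\otimes N},\qquad
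\psi(s;h)=\E\log\int e^{(h(\omega)+\sqrt sz)\sigma-s\sigma^2/2}d\pi_x ,
\]
and $\psi(s)=\psi(s;sx)$. We use the identities $\psi'=g/2$ and $g'(s)=\E\,\hat x_s'(y)^2>0$ \cite{GWSV}. Writing $\psi$ as an integral over $y=sx+\sqrt sz$ shows that it is analytic on $(0,\infty)$, since the sum inside the logarithm has positive real part when $\operatorname{Im}s$ is small.

Let $\Gamma=g\circ\varphi'$. Since $v<v_*$, the number $q$ of the theorem is positive. It satisfies $\Gamma(q)=q$, $\Gamma(b)\le b$ for $b\ge q$, and hence $\Gamma'(q)\le1$. Also $s=\varphi'(q)$.

\begin{lemma}\label{lem:RS}
For all $b\ge0$ and all $h$, $\mathcal A_N(h)\le\psi(\varphi'(b);h)+\theta(b)/2$. Moreover $\mathcal A_N(sx)\to\psi(s)+\theta(q)/2$.
\end{lemma}

\begin{proof}
Replace $H$, also in the variance term, by $\sqrt t\,H+\sqrt{(1-t)\varphi'(b)}\,z\cdot\sigma$, with $z\in\R^N$ standard Gaussian. The $t$-derivative of the pressure is $-\frac12\E\langle\varphi(R)-\varphi'(b)R\rangle_t$, where $R$ is the overlap of two replicas. By \eqref{eq:convex} this proves the bound.

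Now take $b=q$ and $h=sx$. Put $\bar{\mathcal A}(t)=\psi(s)+t\theta(q)/2$, and let $D(t)\ge0$ be $\bar{\mathcal A}(t)$ minus the interpolating pressure. Then
\begin{equation}\label{eq:def}
D(0)=0,\qquad 0\le D'(t)\le C\,\E\langle(R-q)^2\rangle_t .
\end{equation}
Fix $t_0<1$. Let $\mathcal A^{(2)}(t,u)$ be the pressure of two replicas constrained to $R=u$. We claim that there are $c,\delta>0$ such that
\begin{equation}\label{eq:two}
\mathcal A^{(2)}(t,u)\le2\bar{\mathcal A}(t)-c(u-q)^2\qquad(t\le t_0,\ u\ge-q-\delta).
\end{equation}

\emph{The two-replica interpolation.} Put $\bar u=\max(u,-q)$, and define
\[
A_1=A_2=\begin{pmatrix}q&\bar u\\ \bar u&q\end{pmatrix}\ \text{ if }u\le q,\qquad
A_1=\begin{pmatrix}q&q\\q&q\end{pmatrix},\ A_2=\begin{pmatrix}u&u\\u&u\end{pmatrix}\ \text{ if }u>q .
\]
Let $\zeta_i,\zeta_i'\in\R^2$ be independent centred Gaussian vectors with covariances $t\varphi'(A_1)$ and $t\varphi'(A_2)-t\varphi'(A_1)$, where $\varphi'$ acts entrywise. For $0\le w\le1$ set
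\[
X_w=\sqrt{wt}\,\big(H(\sigma^1)+H(\sigma^2)\big)+\sqrt{1-w}\sum_i(\zeta_i+\zeta_i')\cdot(\sigma_i^1,\sigma_i^2).
\]
On $\{R=u\}$, the terms of the two-replica exponent that involve $H$ add up to $X_1-\frac12\Var X_1+Nt\varphi(u)$. Let $\cZ_w$ be the constrained partition function with $X_w$ in place of $X_1$, and let $\E'$ average over $\zeta'$. By Gaussian integration by parts, the $w$-derivative of $\frac2N\E\log\E'\cZ_w^{1/2}$ is
\[
-\frac t4\sum_{j=1}^2\sum_{l,l'=1}^2\big\langle\varphi(R^{ll'})-\varphi'(A_j^{ll'})R^{ll'}\big\rangle_j\ \le\ t\theta(q)+t\theta(\bar u).
\]
Here $R^{ll'}$ are the overlaps between two copies of the pair, and $\langle\cdot\rangle_1,\langle\cdot\rangle_2$ are probability averages in which the copies have different, respectively equal, values of $\zeta'$. The inequality is \eqref{eq:convex}.

At $w=0$, the cross term of $-\frac12\Var X_0$ is $-Ntu\varphi'(\bar u)$. Bound the indicator of $\{R=u\}$ by $e^{\ell N(R-u)}$, so that the integral factorizes. Using \eqref{eq:convex} again, we get for all real $\ell$
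\[
\mathcal A^{(2)}(t,u)\le t\theta(q)+B(\ell)-\ell u+C(u-\bar u)^2,
\]
\[
B(\ell)=2\,\E\log\E'\Big(\iint e^{y_1\sigma+y_2\sigma'-\max(s,s')(\sigma^2+\sigma'^2)/2+\ell\sigma\sigma'}d\pi_x\,d\pi_x\Big)^{1/2},
\]
where $s'=t\varphi'(\bar u)+(1-t)s$. If $u\le q$, then given $x$ the fields $y_1,y_2$ are Gaussian with means $sx$, variances $s$ and covariance $s'$, and $\E'$ is trivial. If $u>q$, then $y_1=y_2=sx+\sqrt sz+\sqrt{s'-s}\,z'$, and $\E'$ averages over $z'$. In both cases $B(0)=2\psi(s)$ and $|B''|\le C$. Optimizing over $\ell$,
\begin{equation}\label{eq:tilt}
\mathcal A^{(2)}(t,u)\le2\bar{\mathcal A}(t)-c\,(B'(0)-u)^2+C(u-\bar u)^2 .
\end{equation}

\emph{The value of $B'(0)$.} Let $u>q$. Differentiation tilts $z'$ by the one-neuron partition function. This gives the increment of $y_1$ the law $\mathcal N((s'-s)\sigma,s'-s)$, with $\sigma$ drawn from the posterior at level $s$. Under the tilt, $y_1$ therefore has the law of $s'x+\sqrt{s'}z$, and $B'(0)=g(s')$. Hence
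\[
u-B'(0)\ge g(\varphi'(u))-g(s')\ge c(1-t)(u-q).
\]
Let $u\le q$. Then $B'(0)=\E\,\hat x_s(y_1)\hat x_s(y_2)$. Expand in Hermite polynomials given $x$, and use $1-a^k\le k(1-a)$ for $|a|\le1$. This gives
\[
q-B'(0)\le(s-s')g'(s)\le t\,\Gamma'(q)(q-\bar u)\le t(q-\bar u),
\]
so $B'(0)-u\ge(1-t)(q-\bar u)$. Inserting these bounds in \eqref{eq:tilt} proves \eqref{eq:two} for small $\delta$.

\emph{Closing the argument.} The overlap takes polynomially many values. By \eqref{eq:two} and concentration, for each $\delta'>0$ the event
\[
\{R\ge-q-\delta,\ \ c(R-q)^2\ge2D(t)+\delta'\}
\]
has $\E\langle\cdot\rangle_t$-probability $o(1)$, uniformly in $t\le t_0$. As long as $D(t)\le c\delta^2/16$, we therefore have $R\le q+\delta/2$ with probability $1-o(1)$. Since $\langle R^k\rangle_t\ge0$ for every odd $k$, the probability of $\{R<-q-\delta\}$ is then at most $\big(\frac{q+\delta/2}{q+\delta}\big)^k+o(1)$. As $k$ is arbitrary, it is $o(1)$.

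Thus \eqref{eq:def} gives $D'\le CD+o(1)$ as long as $D\le c\delta^2/16$. Gr\"onwall's inequality yields $D(t_0)\to0$. Since $D'$ is bounded, letting $t_0\uparrow1$ gives $D(1)\to0$.
\end{proof}

To finish, let $\Psi(b)=\psi(\varphi'(b))-\theta(b)/2$, so that $\Psi'(b)=\frac12\varphi''(b)(\Gamma(b)-b)$. By analyticity, $\Psi$ is strictly increasing on some interval $[a,q]$ with $0<a<q$, and strictly decreasing beyond $q$. By \eqref{eq:convex} and Lemma~\ref{lem:RS}, for each $b>0$, with probability tending to one,
\begin{equation}\label{eq:upper}
N^{-1}\log\cZ_G(|n_1-b|<\delta)\le\Psi(b)+C\delta^2+o(1).
\end{equation}
The function $\ell\mapsto\psi(s;(s+\ell)x)$ has derivative $q$ at zero. Lemma~\ref{lem:RS} and Chernoff's bound then show that $n_1\to q$ in the system with linear field $sx$. Since $\varphi(n_1)\ge sn_1-\theta(q)$, we get for every $\delta>0$
\[
N^{-1}\log\cZ_G(|n_1-q|<\delta)\ge\Psi(q)-o(1).
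\]
Together with \eqref{eq:upper}, this gives \eqref{eq:barrier} for small $\delta$. Covering the range $n_1\ge a$ by short intervals, it also gives $n_1\to q$ in the retrieval state.

Finally, repeat \eqref{eq:upper} at $b=q$ with the field $sx+\ell\xi$. The derivative of $\psi(s;sx+\ell\xi)$ at $\ell=0$ is $\bar m=\E[\xi\hat x_s]$. Configurations with $|n_1-q|<\delta$ and $|m_1-\bar m|>\delta'$ therefore have pressure at most $\Psi(q)+C\delta^2-c\delta'^2$. Taking $\delta$ small proves $m_1\to\bar m$. \qed

\section{Proofs of Theorem \ref{thm:bin} and of the corollaries}\label{app:size}

\begin{proof}[Proof of Theorem \ref{thm:bin}]
Linear estimation gives $g(s)\ge s/(1+s)$. At $s=P-2$ this yields, for any $P\ge3$,
\begin{equation}\label{eq:lin}
\frac{g(P-2)^{P-1}}{P-2}\ge\frac{(P-2)^{P-2}}{(P-1)^{P-1}}>\frac1{eP},
\end{equation}
which is the first assertion.

For the second we work in the Gaussian model, by Lemma~\ref{lem:univ}. Up to negligible terms its exponent is $\beta Nn_1^P/P+\tilde\beta H(\sigma)$. Here $\tilde\beta=\beta\sqrt{v/P}$, and $H$ now has covariance $NR^P$. Let $F(h)$ be the limiting pressure of $\tilde\beta H+h\,x\cdot\sigma$. We use two published facts.
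\begin{itemize}
\item By the Parisi formula with an i.i.d.\ field \cite[Theorem 14.5.1]{TalBook}, $F(h)$ exists and is an infimum of functions $\E\Phi(hx)+\mathrm{const}$, where each $\Phi$ satisfies $0\le\Phi''\le1$ \cite{AC}.
\item By Talagrand's positivity principle \cite{Pan}, for each $\delta>0$ there is an independent perturbation of bounded variance after which $\E\langle\mathbf 1\{R<-\delta\}\rangle\le\delta$, whatever the rest of the Hamiltonian.
\end{itemize}
By the first fact, $F(h)-h^2/2$ is concave. Since $F$ is convex, it is $C^1$. It is also even, and $F'(h)\to\kappa$ as $h\to\infty$.

Write $\sqrt{\mathcal R}\,x=r\xi+M^{-1}\sum_a(\eta^a-r\xi)$. By symmetrization and contraction, this is dominated in convex order by $r\xi+2M^{-1}\sum_a\epsilon_a$, with independent signs $\epsilon_a$. A sign is dominated by a Gaussian of variance $\pi/2$. As $\mathcal R\ge\max(r^2,1/M)$, the variable $x$ is dominated by a Gaussian of variance $8$. So $F(h)$ is at most the pressure with a Gaussian field of covariance $8h^2NR$.

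Interpolate from this field to an independent process of covariance $8h^2NR^P$. The derivative of the pressure is $4h^2\E\langle R-R^P\rangle$, which is at least $-C\delta$ after the positivity perturbation. Thus $F(h)$ is at most the zero-field pressure at inverse temperature $(\tilde\beta^2+8h^2)^{1/2}$. That pressure is $\sqrt{2\log2}$-Lipschitz in the inverse temperature. Hence $F(h)\le F(0)+5h^2/\tilde\beta$, and for $h>0$
\[
F'(h)\le\frac{F(2h)-F(0)}h\le\frac{20h}{\tilde\beta}.
\]

For $0<b<\kappa$, choose $h_b$ with $F'(h_b)=b$, so that $h_b\ge\tilde\beta b/20$. The concave function $F_*(b)=\inf_h[F(h)-hb]$ has supergradient $-h_b$ at $b$. Therefore $\Theta(b)=\beta b^P/P+F_*(b)$ has right derivative at most
\[
\beta b\Big(b^{P-2}-\tfrac1{20}\sqrt{v/P}\Big)\le0
\]
under the hypothesis of the theorem. So $\Theta$ is nonincreasing on $(0,\kappa)$.

We always have $n_1\le N^{-1}\sum_i|x_i|\to\kappa$, so \eqref{eq:barrier} fails if $a\ge\kappa$. Let $a<\kappa$. As $F$ is differentiable at $h_a$, the overlap $n_1$ concentrates at $a$ under the field $h_ax$. Thus $\{|n_1-a|<\delta\}$ has pressure at least $\Theta(a)$. Chernoff's bound, applied on short intervals with left endpoints in $(a,\kappa)$, shows that $\{n_1\ge a+\delta\}$ has pressure at most $\Theta(a)$. So \eqref{eq:barrier} fails again.
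\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
(i) Here $v\le1/(eP)$. By \eqref{eq:lin}, Theorem~\ref{thm:high}(ii) applies with $s\ge P-2$. Hence $\E(x-\hat x_s)^2=1-g(s)\le1/(P-1)$. Now use $\E[\xi x]=(1+\rho)^{-1/2}$ and Cauchy--Schwarz.

(ii) For each $M\ge2$ we have $1-\kappa^2=\Var|x|>0$. As $M\to\infty$, $|x|=\xi x$ outside an event of exponentially small probability, so $M\Var|x|\to(1-r^2)/r^2$. Hence $\kappa^2\le e^{-c_r/M}$ for some $c_r>0$ and all $M\ge2$. By Theorem~\ref{thm:bin}, retrieval requires $2\gamma/P<400Pe^{-c_r(P-2)/M}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:teacher}]
We have $1-\mathcal E_*=\E[\E[\xi|y]^2]$, where $y$ is the output of the channel $\cS(Q_*)$. For the supervised rule this is the scalar channel, with $s\ge P-2$ by \eqref{eq:lin}. Linear estimation of $\xi$ gives the first bound. For any rule, Pinsker's inequality gives
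\[
1-\mathcal E_*\le2I(\xi;y)\le2\sum_aI(\xi;\eta^a)\le2Mr^2,
\]
where $I$ is mutual information. (The middle step uses that the rule sees only the examples, as both Hebb rules do; this is how ``every rule'' is meant in the corollary.)

For the unsupervised rule, the channel is equivalent to observing $\Sigma^{1/2}\eta+z\in\R^M$, where
\[
\Sigma_{ab}=\frac{C_{ab}^{P-1}}{\Delta\,(M+M(M-1)r^{2P})},\qquad C_{ab}=\E\big[\E[\eta^a|y]\,\E[\eta^b|y]\big].
\]
By symmetry the diagonal entries of $C$ have a common value $d\le1$, so $|\Sigma_{ab}|\le d^{P-1}/(\Delta M)$. The $\eta^a$ are independent given $\xi$, and therefore
\[
\sum_aI(\eta^a;y|\xi)\le I(\eta;y|\xi)\le\tfrac12\operatorname{tr}\Sigma\le\frac1{2\Delta}.
\]
Pinsker's inequality then gives $d\le\E[\E[\eta^a|y,\xi]^2]\le r^2+1/(\Delta M)$. Finally,
\[
1-\mathcal E_*\le2I(\eta;y)\le\E\,\eta^\top\Sigma\eta\le d^{P-1}(1+Mr^2)/\Delta .
\]
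If the left side stays above a positive constant, the bound $2Mr^2$ forces $1/M=O(r^2)$. The right side is then $O(Mr^{2P})$, which proves the last assertion.
\end{proof}

\end{document}
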